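# Cover Times and Minimax Confidence Bands for Strongly Dependent Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multimodal study, the effect $f_0$ of a primary modality $X$ must be separated from that of auxiliary modalities $Z$, which may nearly determine $X$. We ask how narrow an honest confidence band for $f_0$ can then be. We assume normal errors, a periodic $f_0$ of $p$ variables in a known Hölder ball of order $k>p$, and identifiability and leverage conditions. We also assume two black-box regressions on $Z$ with error $o(N^{-1/4})$, one of them measured relative to the residual variation. The maximal correlation between the modalities may tend to one. We construct an honest band, and show that the problem reduces asymptotically to observing $f_0$ through the Gaussian free field of the Gibbs sampler $X\to Z\to X$. Under a stability condition on the design, which we verify for a broad class, the band is minimax optimal in order. Its width is of order $h^k$, where $h$ is the resolution at which the cover time of the coarsened sampler reaches $Nh^{2k}$. For modalities that share $m$ coordinates up to Gaussian noise, we obtain all rates explicitly. In this family, honest adaptive bands exist exactly when $m\le2$ and dependence determines the rate. When $m\le 2$ and dependence strictly dominates, we also find the exact minimax constants.

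## 1 Introduction

Several measurement technologies are often applied to the same subjects. Because they reflect a common biological process, each modality tends to predict the others well. The scientific question usually concerns one modality after adjustment for the rest, for example the effect of cortical atrophy on cognition given protein deposition. The better the auxiliary modalities predict the primary one, the less variation remains to answer it.

Dai and Li (2021) formulated this problem through the model $Y=f_0(X)+g_0(Z)+U$, and left all regressions on $Z$ to machine learning. They emphasized that $X$ and $Z$ must be allowed to depend strongly on each other. They proposed a confidence band for a fixed $f_0$. They left open the construction of an honest band, that is, one with uniform coverage, and suggested that it would require a multimodal version of the Smirnov–Bickel–Rosenblatt condition.

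Behind that problem lies a more basic one: how much does dependence cost? Near-functional dependence between covariates is called concurvity (Buja et al., 1989). It is usually summarized by the maximal correlation $\varrho$, through the variance inflation factor $(1-\varrho^2)^{-1}$. This summary is too coarse. As we show, designs with the same $\varrho$ can have polynomially different optimal widths, and the oracle rate can survive while $1-\varrho^2$ vanishes polynomially fast.

In this article, we identify the relevant quantity as a cover time. Consider the Markov chain that draws $Z$ given $X$, and then a new $X$ given $Z$. Collapse small cubes on a grid of mesh $h$ to points, and let $t(h)$ be the expected time needed to visit all of them. For stable designs, in the sense of Definition 2, the optimal width is

$$
w_N\asymp h_N^k,\qquad\text{where } h_N \text{ is the resolution at which } t(h) \text{ crosses } Nh^{2k}.
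$$

A single data-driven band attains this order. For independent modalities, $t(h)$ is a coupon collector's time, and the formula returns the rate $(\log N/N)^{k/(2k+p)}$ of Stone (1982). For strongly dependent modalities the chain can behave like a random walk. The rate, the critical value and the possibility of adaptation then depend on the dimension of that walk. Throughout, we assume normal errors, a periodic domain and smoothness $k>p$, together with the identifiability, leverage and nuisance conditions of Section 4.1.

Our results differ from the existing theory for one additive component. Horowitz et al. (2006) established oracle properties for fixed regular designs. Wahl (2014) and Gregory et al. (2021) allowed complex nuisance components, with bounds that deteriorate as $\varrho\to1$. Lu et al. (2020), Kozbur (2021) and Kim and Choi (2026) developed inference for additive components. Ferrere et al. (2026) obtained minimax rates for joint densities bounded above and below. Jirak et al. (2026) extended the asymptotic equivalence of Brown and Low (1996) to additive regression. To our knowledge, none of this work determines the optimal band width as $\varrho\to1$.

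Several of our tools come from elsewhere. The estimator starts from the residual regression of Robinson (1988), in the machine learning form of Chernozhukov et al. (2018). The link between maximal correlation and the Gibbs sampler appears in Liu et al. (1994). The equivalence between cover times and maxima of free fields is the theorem of Ding et al. (2012), on which we rely essentially. For finite graphs, estimation error was related to electrical networks and graph Laplacians by Barooah and Hespanha (2007), Jochmans and Weidner (2019) and Chen (2023). Zhang et al. (2024) estimated additive dose-response curves without positivity by integrating a derivative, which is close in spirit to our case $m=1$.

Section 2 sets up the model. Section 3 defines the cover time and constructs the band. Section 4 states the theorems, Section 5 compares them with other approaches, and Section 6 discusses their scope. The proofs are in the Appendix.

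## 2 Model

Let $X$ take values in the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. Let $Z$ collect the auxiliary modalities and take values in any standard Borel space. We call the law $P$ of $(X,Z)$ the design, and allow it to change with $N$. We observe $N$ independent copies of $(X,Z,Y)$, where

$$
Y=f_0(X)+g_0(Z)+U,\qquad U\sim\mathcal N(0,\sigma^2)\ \text{ independent of }(X,Z). \tag{1}
$$

The function $g_0$ is square integrable. The primary function belongs to

$$
\mathcal F_k=\Big\{f:\ \|f\|_{C^k}\le L,\ \textstyle\int_{\mathbb T^p}f(x)\,dx=0\Big\},
$$

where $\|\cdot\|_{C^k}$ is the Hölder norm based on derivatives of order at most $\lceil k\rceil-1$. The numbers $k>p$, $L$, $\sigma$ and the level $\alpha\in(0,1/2)$ are fixed. Constants $c,C$ depend only on them unless we say otherwise.

Let $\Phi$ be the real trigonometric basis with frequencies $\omega\in\mathbb Z^p$, $0<\|\omega\|_\infty\le s$, where $s=\lceil N^{1/(k+p)}\rceil$. Its dimension is $d=(2s+1)^p-1=o(N^{1/2})$. Taking $\Phi^\top\theta_0$ to be a de la Vallée Poussin mean of $f_0$, we have

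$$
f_0=\Phi^\top\theta_0+\delta_0,\qquad \|\delta_0\|_\infty\le CLs^{-k}=o(N^{-1/2}). \tag{2}
$$

The nuisance functions are $r_0(Z)=\mathbb E[\Phi(X)\mid Z]$ and $\mu_0(Z)=\mathbb E(Y\mid Z)$. Write $V=\Phi(X)-r_0(Z)$ and $\Sigma=\mathbb E(VV^\top)$. For bounded functions $u,v$, define

$$
\mathcal E(u,v)=\mathbb E\,\mathrm{Cov}\{u(X),v(X)\mid Z\},\qquad \mathcal E(u)=\mathcal E(u,u)=\inf_g\mathbb E\{u(X)-g(Z)\}^2. \tag{3}
$$

This is the Dirichlet form of the Gibbs sampler, and $\mathcal E(\Phi^\top\theta)=\theta^\top\Sigma\theta$.

We measure optimality against a statistician who knows all the nuisance quantities. In the *benchmark experiment*, $P$, $\sigma$ and $\mu_0$ are known, $f_0$ ranges over $\mathcal F_k$, and $g_0=\mu_0-\mathbb E[f_0(X)\mid Z]$. The minimax half-width is

$$
w_N=\inf\Big\{w:\ \inf_{f\in\mathcal F_k}\mathbb P_f\big(\|\widetilde f-f\|_\infty\le w\big)\ge1-\alpha\ \text{ for some estimator }\widetilde f\Big\}.
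$$

## 3 Cover Times and Orthogonalized Bands

### 3.1 Cover time and stability

Fix $h\in\{1/2,1/4,\dots\}$. For $j\in\{0,\dots,1/h-1\}^p$, the *site* $B_j$ is the cube $jh+[-h/4,h/4]^p$. The coarsened modality $X^{(h)}$ equals the label $j$ if $X\in B_j$, and equals $X$ if $X$ lies in no site.

**Definition 1 (Cover time).** Consider the chain whose step draws $Z$ given $X^{(h)}$, and then a new $X^{(h)}$ given $Z$. Start it at site $0$. Let $t(h)$ be the expected number of steps until it has visited every site and returned to site $0$. The *critical resolution* $h_N$ is the largest $h\in\{1/2,1/4,\dots\}$ such that

$$
t(h)\ge Nh^{2k}.
$$

Next, fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$, vanishes outside $(-3/4,3/4)$, and has integer translates summing to one. Let $\varphi_j(x)=\prod_i\varphi(x_i/h-j_i)$, extended periodically. Write $\bar u_j$ for the Lebesgue average of $u$ over $B_j$, and put $I_hu=\sum_j\bar u_j\varphi_j$.

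**Definition 2 (Stability).** Let $\Lambda(h)\in[1,\infty]$ be the least constant such that $\mathcal E(I_hu)\le\Lambda(h)\mathcal E(u)$ for all bounded $u$. Put $\Lambda(1)=1$. A sequence of designs is *stable* if $\Lambda(h_N)$ and $\Lambda(2h_N)$ stay bounded.

Stability says that local averaging does not greatly increase the variation that $Z$ leaves unexplained. It does not limit the strength of dependence, as the next result shows.

**Proposition 1.** *Suppose $X=\rho(Z)+\xi$ modulo one. Suppose that, given $Z$, the coordinates of $\xi$ are independent, with log-concave densities that depend on $Z$ only through a statistic $T$. Suppose $\rho(Z)$ has a conditional density given $T$ with $q(x\mid T)\le A\,q(y\mid T)$ whenever $\|x-y\|_\infty\le h$. Then $\Lambda(h)\le CA$. Any design whose density with respect to such a design lies in $[1/B,B]$ has $\Lambda(h)\le CAB^2$.*

The scales of $\xi$ may be arbitrarily small, and may differ across coordinates and subjects. Random scales give heavy-tailed residuals. The density $q$ may change by a constant factor from one site to the next, so sparse regions and bottlenecks are also allowed.

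### 3.2 Construction of the band

We first define a smoother $R_h$. Let $l=\lceil k\rceil-1$, and view $u$ as a periodic function on $\mathbb R^p$. On the cell $jh+[-h/2,h/2)^p$, take the polynomial of degree at most $l$ in each variable that has the same averages as $u$ over the cubes $B_{j+i}$, $i\in\{0,\dots,l\}^p$. It exists and is unique, because averaging over a cube is a bijection of this polynomial space and grid interpolation is unisolvent. It has the form $\sum_iw_i(x/h-j)\bar u_{j+i}$, for fixed polynomials $w_i$ that sum to one.

The integral of this piecewise polynomial is the mean $\bar u_\bullet$ of the $\bar u_j$. Let $R_hu$ be the piecewise polynomial minus $\bar u_\bullet$, and put $R_1=0$. For $x$ in the $j$th cell,

$$
|R_hu(x)-(\bar u_j-\bar u_\bullet)|\le C\max_{i,i'\text{ adjacent}}|\bar u_i-\bar u_{i'}|. \tag{4}
$$

Since polynomials are reproduced, Taylor's theorem, (2) and (4) give a computable $C_0=C_0(k,p)$ such that

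$$
\|R_h(\Phi^\top\theta_0)-f_0\|_\infty\le C_0Lh^k\qquad\text{for all dyadic }h\in[1/s,1]. \tag{5}
$$

**Algorithm 1.**

1. Obtain estimators $\widehat r$ and $\widehat\mu$ from an independent training sample, by any method.
2. Put $\widehat V_i=\Phi(X_i)-\widehat r(Z_i)$ and $\widehat\Sigma=N^{-1}\sum_i\widehat V_i\widehat V_i^\top$. Regress $Y_i-\widehat\mu(Z_i)$ on $\widehat V_i$ by least squares. Let $\widehat\theta$ be the coefficient, and let $\widehat\sigma^2$ be the residual sum of squares divided by $N-d$.
3. For each dyadic $h\in[1/s,1]$, let $\widehat c(h)$ be the $(1-\alpha)$-quantile of $\|R_h(\Phi^\top\zeta)\|_\infty$, where $\zeta\sim\mathcal N(0,\widehat\sigma^2\widehat\Sigma^{-1}/N)$.
4. Let $\widehat h$ minimize $C_0Lh^k+\widehat c(h)$, and let $\widehat w$ be the minimum. If $\widehat\Sigma$ is singular, take $\widehat h=1$ and $\widehat w=C_0L$.
5. Report $\mathcal C_N(x)=[\widehat f(x)-\widehat w,\ \widehat f(x)+\widehat w]$, where $\widehat f=R_{\widehat h}(\Phi^\top\widehat\theta)$.

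The order of the steps matters. We adjust for $Z$ in a basis so rich that $\delta_0$ is negligible, and only then smooth. The smoothing bias (5) therefore does not depend on the design. The algorithm uses $k$ and $L$, but not $P$, $\sigma$ or $t(h)$.

## 4 Statistical Inference

### 4.1 Inference of the coefficient vector $\theta_0$

We condition on the training sample and treat $\widehat r,\widehat\mu$ as fixed. Fix a sequence $\kappa_N\to0$ and a constant $K$. All limits below are uniform over $f_0\in\mathcal F_k$, and over designs and nuisance estimators satisfying the following conditions.

- **(C1)** $X$ has a positive Lebesgue density, and $\mathcal E(u)=0$ only if $u$ is almost everywhere constant.
- **(C2)** $\mathbb E[(V^\top\Sigma^{-1}V)^2\mid Z]\le\kappa_NN$ almost surely.
- **(C3)** $\mathbb E\{\widehat\mu(Z)-\mu_0(Z)\}^2\le\kappa_NN^{-1/2}$. Moreover, $D=\Sigma^{-1/2}\{\widehat r(Z)-r_0(Z)\}$ satisfies $\mathbb E(DD^\top)\preceq\kappa_NN^{-1/2}I$ and $\|D\|^2\le K$ almost surely.

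Condition (C1) is qualitative identifiability. Condition (C2) excludes extreme leverages. Its left side is typically of order $d^2=o(N)$, and in Section 4.3 this holds however strong the dependence is. No quantitative lower bound on the eigenvalues of $\Sigma$ is imposed.

Condition (C3) is the usual fourth-root requirement, with the error of $\widehat r$ measured relative to the residual variation, one direction at a time. For example, let $\widehat r(z)$ be the mean of $\Phi$ under an estimate of the law of $X$ given $Z=z$. If the $\chi^2$-divergence of this estimate from the truth is uniformly $o(N^{-1/2})$, both requirements on $D$ follow from the Cauchy–Schwarz inequality and (C2).

**Theorem 1.** *Suppose model (1), (C1) and (C2) hold.*

*(a) Suppose also (C3). Let $\mathcal D=\{(X_i,Z_i)_{i\le N},\widehat\sigma\}$. The total variation distance between the conditional law of $\widehat\theta-\theta_0$ given $\mathcal D$ and $\mathcal N(0,\widehat\sigma^2\widehat\Sigma^{-1}/N)$ is $o_p(1)$. Moreover,*

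$$
\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F+\sqrt d\,|\widehat\sigma^2/\sigma^2-1|=o_p(1). \tag{6}
$$

*(b) The Le Cam distance tends to zero between the benchmark experiment and the observation of*

$$
\mathbb Y(u)=\mathcal E(f_0,u)+\sigma N^{-1/2}\,\mathbb G(u),\qquad u\text{ bounded}, \tag{7}
$$

*where $\mathbb G$ is a centered Gaussian process with covariance $\mathcal E$.*

Experiment (7) is the weak form of observing $f_0$ plus $\sigma N^{-1/2}$ times the Gaussian free field of the Gibbs sampler. Part (a) shows that the black-box estimator carries asymptotically all the information in it.

### 4.2 Inference of the primary function $f_0$

Since $\widehat h$ and $\widehat c(\cdot)$ are functions of $\mathcal D$, Theorem 1(a) shows that $\|R_{\widehat h}\{\Phi^\top(\widehat\theta-\theta_0)\}\|_\infty\le\widehat c(\widehat h)$ with probability at least $1-\alpha-o(1)$. Together with (5), this proves honesty. Stability is not needed here.

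**Corollary 1.** *Under model (1) and (C1) to (C3), uniformly,*

$$
\mathbb P\{f_0(x)\in\mathcal C_N(x)\text{ for all }x\in\mathbb T^p\}\ge1-\alpha-o(1).
$$

Our main result determines the width.

**Theorem 2.** *Suppose model (1), (C1) and (C2) hold. For all large $N$,*

$$
c\,\Lambda(h_N)^{-1/2}\,h_N^k\ \le\ w_N\ \le\ C\,\Lambda(2h_N)^{1/2}\,h_N^k .
$$

*Under (C3), $\widehat w$ obeys the same upper bound with probability tending to one. In particular, for stable designs, $w_N\asymp h_N^k$ and $\mathcal C_N$ has the minimax order of width.*

We make two remarks. First, the theorem holds design by design, rather than in the worst case over a class of designs. Second, the lower bound applies even when the design and both nuisance functions are known, and no logarithmic factor is lost between the two bounds.

### 4.3 Modalities with shared coordinates

Let $1\le m\le p$ and $0<\tau\le1$, where $\tau$ may depend on $N$. In the design $P_\tau$,

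$$
(X_{(1)},\dots,X_{(m)})=\rho(Z)+\tau\xi\pmod 1,
$$

where $\rho(Z)$ is uniform on $\mathbb T^m$ and $\xi\sim\mathcal N(0,I_m)$. The remaining coordinates of $X$ are uniform on $\mathbb T^{p-m}$, and they, $\xi$ and $Z$ are independent. Thus $Z$ predicts $m$ coordinates of $X$ to within $\tau$, and $1-\varrho^2\asymp\tau^2$.

Write $n=Nτ^2$ and assume $n\ge2$. Let $\varepsilon_0=(\log N/N)^{k/(2k+p)}$ be the oracle rate, and define $\psi_m$ and $\varepsilon_1$ as follows.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\psi_m(h)$ | $1$ | $\log^2(1/h)$ | $h^{2-m}\log(1/h)$ |
| $\varepsilon_1$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $(\log n/n)^{k/(2k+m-2)}$ |

**Theorem 3.** *Suppose model (1) holds and $1/B\le dP/dP_\tau\le B$ for a fixed $B$. Then (C1) and (C2) hold, $\Lambda(h)$ is bounded uniformly in $h$ and $\tau$, and*

$$
t(h)\asymp h^{-p}\log(1/h)+\tau^{-2}\psi_m(h),\qquad w_N\asymp\varepsilon_0+\varepsilon_1 .
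$$

*Under (C3), $\widehat w=O_p(\varepsilon_0+\varepsilon_1)$. The constants may depend on $B$.*

The oracle rate therefore holds exactly when $\varepsilon_1=O(\varepsilon_0)$. For $m=1$, this allows $1-\varrho^2$ to be as small as $N^{-p/(2k+p)}$. Beyond the threshold, we can identify the constants for $m\le2$.

**Theorem 4.** *Suppose model (1) holds with $P=P_\tau$, $m\le2$, $n\to\infty$ and $\varepsilon_0=o(\varepsilon_1)$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb B-\int_0^1\mathbb B\|_\infty$, where $\mathbb B$ is a standard Brownian bridge. Then*

$$
w_N\sim\frac{\sigma q_\alpha}{\sqrt n}\quad(m=1),\qquad\qquad w_N\sim\frac{\sigma}{k\sqrt{2\pi}}\cdot\frac{\log n}{\sqrt n}\quad(m=2).
$$

*Under (C3), $\widehat w\le\{1+o_p(1)\}w_N$.*

Finally, fix $k'>k$, and write $\varepsilon(k)$ for $\varepsilon_0+\varepsilon_1$. Call a sequence of bands *adaptive* if it is asymptotically honest over $\mathcal F_k$, and its maximal width is uniformly $O_p\{\varepsilon(k)\}$ on $\mathcal F_k$ and $O_p\{\varepsilon(k')\}$ on $\mathcal F_k\cap\mathcal F_{k'}$. In ordinary nonparametric problems no such band exists (Low, 1997; Genovese and Wasserman, 2008).

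**Theorem 5.** *Under the conditions of Theorem 3 with $n\to\infty$, adaptive bands exist in the benchmark experiment if and only if $m\le2$ and $\varepsilon_0=O(\varepsilon_1)$. In that case $\mathcal C_N$ is adaptive under (C3).*

The dimension threshold is the one that separates recurrent from transient random walks. For $m\le2$, the order of the cost of dependence does not involve $k$, so extra smoothness cannot reduce it.

## 5 Comparison with Alternative Approaches

### 5.1 Variance inflation

An analysis through $(1-\varrho^2)^{-1}$ replaces $N$ by $n$, and suggests the width $(\log n/n)^{k/(2k+p)}$. Some designs do behave this way. Let $X$ be uniform, and let $Z$ equal $X$ with probability $1-\tau^2$ and be blank otherwise. Then $\mathcal E(u)=\tau^2\mathrm{Var}\,u(X)$, so $\Lambda$ is bounded. The chain is a lazy coupon collector, with $t(h)\asymp\tau^{-2}h^{-p}\log(1/h)$. Theorem 2 gives the suggested width whenever $d^2=o(N\tau^4)$, which ensures (C2).

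Under $P_\tau$, the quantity $1-\varrho^2$ has the same order. Yet for $\tau=N^{-a}$ with small $a>0$, the optimal width is polynomially smaller.

### 5.2 The classical additive model

The rates in Theorem 3 are not an artifact of the black-box formulation. Take $P=P_\tau$ with $\tau$ known, $Z=\rho(Z)\in\mathbb T^m$ and $\|g_0\|_{C^k}\le L$. Then $r_0$ is known. A projection estimator on half of the data estimates $\mu_0$ with squared error $O_p(N^{-2k/(2k+m)})$, so (C3) holds with probability tending to one. Conversely, the benchmark experiment with $\mu_0=0$ lies in this model. Hence $\varepsilon_0+\varepsilon_1$ is also the minimax width in this ordinary two-block additive model.

### 5.3 Orthogonalized kernel debiased machine learning

Dai and Li (2021) estimate $\delta_0$ and insert it into a score. The derivative of their mean score with respect to $\delta$, in a direction $u$ orthogonal to $\Phi$, is $-\mathbb E\{r_0(Z)u(X)\}$. This need not vanish for dependent modalities, so we do not use their asymptotic results.

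Their band is built from an unsmoothed series and calibrated as in Chernozhukov et al. (2014). Our approximation holds in total variation, so we need neither anti-concentration nor an extreme value limit. Indeed, for $m=1$ in Theorem 4, the optimal critical value comes from a Brownian bridge rather than a Gumbel law.

## 6 Discussion

The price of dependence between modalities is governed by how the Gibbs sampler explores the primary modality. Its spectral gap, $1-\varrho^2$, describes only the hardest single contrast. For stable designs, its cover time describes the whole confidence band.

The results have limits. We have assumed normal errors, periodicity, $k>p$ and known $(k,L)$. The size $N$ excludes the training sample, which matters for the constants in Theorem 4. The cover time is that of the coarsened chain, and we have not proved an analogue for the uncoarsened chain. For unstable designs, Theorem 1 and Corollary 1 still apply, but the bounds in Theorem 2 need not match.

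## References

Acosta, J. (2014). Tightness of the recentered maximum of log-correlated Gaussian fields. *Electronic Journal of Probability*, 19. arXiv:1311.2000.

Barooah, P. and Hespanha, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 27(4).

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27:1903–1921.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24:2384–2398.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics*, 17:453–510.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

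Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics*, 42:1787–1818.

Dai, X. and Li, L. (2021). Orthogonalized kernel debiased machine learning for multimodal data analysis. arXiv:2103.07088.

Ding, J., Lee, J. R., and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175:1409–1471. arXiv:1004.4371.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Annals of Statistics*, 36:875–905.

Gregory, K., Mammen, E., and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics*, 49:1514–1536.

Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12:271–298.

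Jirak, M., Meister, A., and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87:1543–1560.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Kozbur, D. (2021). Inference in additively separable models with a high-dimensional set of conditioning variables. *Journal of Business & Economic Statistics*, 39.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J. S., Wong, W. H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81:27–40.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

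Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554.

Lu, J., Kolar, M., and Liu, H. (2020). Kernel meets sieve: Post-regularization confidence bands for sparse additive model. *Journal of the American Statistical Association*, 115.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56:931–954.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv preprint.

Zhang, Y., Chen, Y.-C., and Giessing, A. (2024). Nonparametric inference on dose-response curves without the positivity condition. arXiv preprint.

## Appendix A: Proofs

We use the following standard facts about centered Gaussian vectors (see Ledoux and Talagrand, 1991).

- **Anderson's inequality.** Adding an independent term cannot increase the probability of a symmetric convex set.
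- **Sudakov–Fernique inequality.** The expected maximum is monotone in the variances of the increments.
- **Sudakov's minoration.** If $J$ variables have all increment variances at least $v$, their expected maximum is at least $c\sqrt{v\log J}$.
- The mean and the median of a Gaussian norm agree up to universal constants.

### A.1 Proof of Proposition 1

Write $\mathrm{av}_v$ for the average over $\|v\|_\infty\le h$. We show that every product $\nu$ of log-concave densities satisfies

$$
\mathrm{Var}_\nu(I_hu)\le C\,\mathrm{av}_v\mathrm{Var}_\nu\{u(\cdot+v)\}. \tag{8}
$$

**Step 1: One dimension.** Let $\nu$ have standard deviation $\varsigma$. Its density is unimodal and at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). Also, $\mathrm{Var}_\nu F\le12\varsigma^2\int F'^2d\nu$ for smooth $F$ (Bobkov, 1999, Corollary 4.3).

Let $M(v)$ and $S(v)$ be the mean and variance of $u(\cdot+v)$ under $\nu$, and put $M_0=\mathrm{av}_vM(v)$. If $x$ is in the support of $\varphi_j$, then $B_j\subset[x-h,x+h]$. Since $\sum_j\varphi_j=1$, Jensen's inequality gives

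$$
\{I_hu(x)-M_0\}^2+h^2\{(I_hu)'(x)\}^2\le C\,\mathrm{av}_v\{u(x+v)-M_0\}^2 .
$$

Integrate against $\nu$, and use the first term if $\varsigma\ge h$ and the second otherwise. This yields

$$
\mathrm{Var}_\nu(I_hu)\le C\min(1,\varsigma^2/h^2)\big[\mathrm{av}_vS(v)+\mathrm{av}_v\{M(v)-M_0\}^2\big]. \tag{9}
$$

If $|v-v'|\le\varsigma/2$, the shifts of $\nu$ by $v$ and $v'$ are at total variation distance at most $1/2$. Integrating over their common part gives $\{M(v)-M(v')\}^2\le4S(v)+4S(v')$.

Cut $[-h,h]$ into $J=\lceil8h/\varsigma\rceil$ equal intervals. Draw $v_i$ uniformly from the $i$th interval, and $v_0$ uniformly from the first, all independently. Telescoping and the Cauchy–Schwarz inequality give, for every $i$,

$$
\mathbb E\{M(v_i)-M(v_0)\}^2\le8J\sum_{i'=0}^J\mathbb ES(v_{i'})\le16J^2\,\mathrm{av}_vS(v).
$$

Averaging over $i$ shows that $\mathrm{av}_v\{M(v)-M_0\}^2\le16J^2\mathrm{av}_vS(v)$. Since $J^2\min(1,\varsigma^2/h^2)\le81$, (9) implies (8).

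**Step 2: Tensorization.** The operator $I_h$ is a product of one-dimensional operators $I^{(i)}$. Each is an average whose kernel is at most four times the uniform density on $[x_i-h,x_i+h]$. Let $\mathrm{Var}_i$ denote the variance in the $i$th coordinate. The Efron–Stein inequality gives $\mathrm{Var}_\nu(I_hu)\le\sum_i\mathbb E_\nu\mathrm{Var}_i(I_hu)$.

Apply Jensen's inequality to the operators $I^{(i')}$, $i'\ne i$, using the convexity of $\mathrm{Var}_i$. Then apply Step 1 to $I^{(i)}$. The $i$th term is at most $C\,\mathrm{av}_v\mathbb E_\nu\mathrm{Var}_i\{u(\cdot+v)\}$. As $\mathbb E_\nu\mathrm{Var}_i\le\mathrm{Var}_\nu$, this proves (8).

**Step 3: Integration.** Let $S(x,T)=\mathrm{Var}\{u(x+\xi)\mid T\}$, so that $\mathcal E(u)=\mathbb ES\{\rho(Z),T\}$. By (8) and the assumption on $q$,

$$
\mathcal E(I_hu)\le C\,\mathrm{av}_v\,\mathbb ES\{\rho(Z)+v,T\}\le CA\,\mathcal E(u).
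$$

Finally, by the infimum in (3), a density ratio in $[1/B,B]$ changes $\mathcal E$ by a factor in $[1/B,B]$. ∎

### A.2 Proof of Theorem 1

Put $W=\Sigma^{-1/2}V$. Then $\mathbb E(W\mid Z)=0$, $\mathbb E(WW^\top)=I$ and $\Sigma^{-1/2}\widehat V=W-D$. Write $\mathbb P_N$ for the sample mean.

**Step 1: The Gram matrix.** By (C2) and (C3),

$$
\mathbb E\|\mathbb P_NWW^\top-I\|_F^2\le\kappa_N,\qquad\mathbb E\|\mathbb P_NWD^\top\|_F^2\le Kd/N,\qquad\mathbb E\|\mathbb P_NDD^\top\|_F\le d\kappa_NN^{-1/2}.
$$

All three tend to zero. This proves the first half of (6).

**Step 2: The remainder.** Let $\widetilde\delta=\delta_0(X)-\mathbb E[\delta_0(X)\mid Z]$ and $\Delta=\mu_0-\widehat\mu+(\widehat r-r_0)^\top\theta_0$. Then

$$
Y_i-\widehat\mu(Z_i)=\widehat V_i^\top\theta_0+e_i+U_i,\qquad e_i=\Delta(Z_i)+\widetilde\delta_i .
$$

Since $\theta_0^\top\Sigma\theta_0\le\|\Phi^\top\theta_0\|_\infty^2\le C$, we have $\mathbb E\Delta^2\le C\kappa_NN^{-1/2}$. Let $\Pi$ be the projection onto the column space of the regression. By Step 1,

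$$
\|\Pi e\|\le2\sqrt N\|\delta_0\|_\infty+O_p(1)\,\|\sqrt N\,\mathbb P_N(W-D)\Delta\|.
$$

The first term is $o(1)$ by (2). The vector $\sqrt N\mathbb P_NW\Delta$ is centered, with second moment $\mathbb E\|W\|^2\Delta^2\le(\kappa_NN)^{1/2}\mathbb E\Delta^2=o(1)$. The vector $\sqrt N\mathbb P_ND\Delta$ has total variance at most $K\mathbb E\Delta^2=o(1)$, and its mean has norm

$$
\sqrt N\sup_{\|a\|=1}\mathbb E\{(a^\top D)\Delta\}\le C\kappa_N .
$$

Hence $\|\Pi e\|=o_p(1)$.

**Step 3: Proof of (a).** We have $(N-d)\widehat\sigma^2=\|(I-\Pi)(e+U)\|^2$ and $\|e\|^2=o_p(N^{1/2})$. Given the covariates, $\|(I-\Pi)U\|^2$ is $\sigma^2\chi^2_{N-d}$, and the cross term has standard deviation at most $2\sigma\|e\|$. So $\widehat\sigma^2-\sigma^2=O_p(N^{-1/2})$, which completes (6).

Given the covariates, $\widehat\theta$ and $\widehat\sigma$ are independent. The vector $\sigma^{-1}(N\widehat\Sigma)^{1/2}(\widehat\theta-\theta_0)$ is normal, with identity covariance and a mean of norm $\|\Pi e\|/\sigma$. By Pinsker's inequality, when $\|A-I\|_F\le1/2$,

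$$
\|\mathcal N(a,I)-\mathcal N(0,A)\|_{TV}\le C(\|a\|+\|A-I\|_F). \tag{10}
$$

Taking $A=(\widehat\sigma^2/\sigma^2)I$ proves (a).

**Step 4: Proof of (b).** Let $\mathcal G$ be the experiment that observes $\theta^*\sim\mathcal N(\theta_0,\sigma^2\Sigma^{-1}/N)$. In the benchmark experiment, compute $\widehat\theta$ with the true nuisance functions. By (a), (6) and (10), its law is within $o(1)$ of that of $\theta^*$.

Conversely, given $\theta^*$, draw the covariates from $P$ and draw fresh errors $U'$. Output $Y_i=\mu_0(Z_i)+V_i^\top\theta^*+\{(I-\Pi)U'\}_i$. If $\theta^*$ had covariance $\sigma^2(\sum_iV_iV_i^\top)^{-1}$, this would be exactly the benchmark model with $\widetilde\delta$ deleted. Changing the covariance costs $o(1)$ in total variation, by Step 1 and (10). Restoring $\widetilde\delta$ costs at most $C\sqrt N\|\delta_0\|_\infty=o(1)$. So the benchmark experiment is asymptotically equivalent to $\mathcal G$.

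In (7), replacing $f_0$ by $\Phi^\top\theta_0$ costs at most $C\{N\mathcal E(\delta_0)\}^{1/2}=o(1)$. After this replacement, $\Sigma^{-1}\mathbb Y(\Phi)$ is sufficient and has the law of $\theta^*$. ∎

### A.3 Two lemmas

For a vector $a$ indexed by the sites, let

$$
\mathcal E_h(a)=\inf\{\mathcal E(u):u\text{ bounded},\ u=a_j\text{ on }B_j\text{ for all }j\}.
$$

Call $\ell$ a *contrast* if $\sum_j\ell_j=0$. For a contrast, put $v(\ell)=\sup_u(\ell^\top\bar u)^2/\mathcal E(u)$, where the supremum is over bounded nonconstant $u$.

**Lemma 1.** *Under (C1), there is a Gaussian vector $\eta$ with $\eta_0=0$ and density proportional to $\exp\{-\mathcal E_h(\eta)/2\}$. It satisfies $t(h)\asymp(\mathbb E\max_j\eta_j)^2$, with universal constants. Moreover, for all $a$ and all contrasts $\ell$,*

$$
\mathcal E\Big(\sum_ja_j\varphi_j\Big)\le\Lambda(h)\mathcal E_h(a),\qquad\mathrm{Var}(\ell^\top\eta)\le v(\ell)\le\Lambda(h)\mathrm{Var}(\ell^\top\eta). \tag{11}
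$$

*Proof.* Let $Q$ be the kernel of the coarsened chain, and $\pi$ the law of $X^{(h)}$. For functions that are constant on each site, $\mathcal E(u,u')=\langle u',(I-Q)u\rangle_\pi$. By (C1), bounded invariant functions are constant, so the chain is ergodic. Each site is an atom of mass $\pi_j>0$, and is therefore visited infinitely often.

Let $Ha(x)$ be the expected value of $a$ at the first site visited from $x$, counting time zero. Let $p_{ij}$ be the probability that, starting from site $i$, the first site visited at a positive time is $j$. Then $(I-Q)Ha$ vanishes off the sites, and equals $a_i-\sum_jp_{ij}a_j$ at site $i$. So $Ha$ is $\mathcal E$-orthogonal to every function that vanishes on the sites, and it attains $\mathcal E_h(a)$. Furthermore,

$$
\mathcal E(Ha,Ha')=\sum_i\pi_ia_i'\Big(a_i-\sum_jp_{ij}a_j\Big).
$$

The symmetry of $\mathcal E$ shows that $c_{ij}=\pi_ip_{ij}$ is symmetric, and hence $\mathcal E_h(a)=\frac12\sum_{i\ne j}c_{ij}(a_i-a_j)^2$. By (C1), the network with conductances $c_{ij}$, $i\ne j$, is connected. The vector $\eta$ is its Gaussian free field.

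Let $\mathsf C=\sum_{i\ne j}c_{ij}$. Ding et al. (2012, Theorem 1.9 and display (11), combined with their Theorem (MM)) prove the following. On any finite connected network, the expected time for the random walk to visit all vertices and return to its start is comparable to $\mathsf C(\mathbb E\max_j\eta_j)^2$, with universal constants.

The successive distinct sites visited by our chain form this random walk. Cut the chain into independent excursions from site $0$. By Kac's formula, an excursion has mean length $1/\pi_0$, and visits site $i$ on average $\pi_i/\pi_0$ times. It therefore contains on average $\mathsf C/\pi_0$ steps of the walk. The number of excursions needed to cover the sites is a stopping time with finite mean. By Wald's identity, the expected cover-and-return time of the walk is $\mathsf C\,t(h)$. This gives the claim on $t(h)$.

The first inequality in (11) holds because $\sum_ja_j\varphi_j=I_hHa$. Next, $\mathrm{Var}(\ell^\top\eta)=\sup_a(\ell^\top a)^2/\mathcal E_h(a)$. Taking $u=Ha$ gives the lower bound on $v(\ell)$. The upper bound follows from $\mathcal E_h(\bar u)\le\mathcal E(I_hu)\le\Lambda(h)\mathcal E(u)$. ∎

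**Lemma 2.** *Suppose (C1) and (C2) hold. Let $G=\sum_i\zeta_iv_i$ be an almost surely uniformly convergent series of continuous functions, with independent standard normal coefficients. Suppose $\mathcal E(\sum_ia_iv_i)\le\sum_ia_i^2$ for all finite sums. Then, for every $b>0$,*

$$
\mathbb P\Big\{\frac{b\sigma\|G\|_\infty}{\sqrt{(1+b^2)N}}\le w_N\Big\}\ge1-\alpha-\mathbb P\big(b\sigma N^{-1/2}G\notin\mathcal F_k\big)-o(1),
$$

*where the $o(1)$ term does not depend on $G$ or $b$.*

*Proof.* Let $w>w_N$. By Theorem 1(b), some randomized estimator $\widetilde f$ in experiment (7) is within $w$ of $f$ with probability at least $1-\alpha-o(1)$, for every $f\in\mathcal F_k$. Give $f$ the prior $b\sigma N^{-1/2}G$. The average success probability is then at least the right side of the display.

Now reveal all $\zeta_i$ with $i>J$. The log-likelihood of $\zeta_1,\dots,\zeta_J$ is an affine function minus $b^2\mathcal E(\sum_{i\le J}\zeta_iv_i)/2$. Their posterior is therefore normal, with covariance at least $(1+b^2)^{-1}I$. By Anderson's inequality, the average success probability is at most

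$$
\mathbb P\Big\{b\sigma\,\Big\|\sum_{i\le J}\zeta_iv_i\Big\|_\infty\le w\sqrt{(1+b^2)N}\Big\}.
$$

Let $J\to\infty$, and then let $w\downarrow w_N$. ∎

### A.4 Proof of Theorem 2

**Step 1: The upper bound.** Let $\gamma=\Phi^\top\Sigma^{-1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$. Let $c_\alpha(h)$ be the $(1-\alpha)$-quantile of $\|R_h\gamma\|_\infty$. By (6) and Anderson's inequality, simultaneously for all $h$,

$$
\widehat c(h)\le\{1+o_p(1)\}\,\sigma N^{-1/2}c_\alpha(h). \tag{12}
$$

For a contrast $\ell$, the variance of $\ell^\top\bar\gamma$ is the supremum of $(\ell^\top\bar u)^2/\mathcal E(u)$ over the span of $\Phi$. Hence

$$
\mathrm{Var}(\ell^\top\bar\gamma)\le v(\ell). \tag{13}
$$

By (4), (11), (13), the Sudakov–Fernique inequality and Lemma 1,

$$
\mathbb E\|R_h\gamma\|_\infty\le C\,\mathbb E\max_{i,j}(\bar\gamma_i-\bar\gamma_j)\le C\Lambda(h)^{1/2}\,\mathbb E\max_j\eta_j\le C\{\Lambda(h)t(h)\}^{1/2}.
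$$

Markov's inequality gives the same bound for $c_\alpha(h)$.

Take $h=2h_N$. This choice is admissible, because $t\ge1$ implies $2h_N\ge N^{-1/(2k)}\ge1/s$. If $h=1$, then $\widehat w\le C_0L$. Otherwise $t(h)<Nh^{2k}$. In both cases, $\widehat w\le C\Lambda(2h_N)^{1/2}h_N^k$ with probability tending to one. The upper bound on $w_N$ follows by running Algorithm 1 at level $\alpha/2$ with the true nuisance functions, and applying Corollary 1.

**Step 2: The lower bound.** Take $h=h_N$, and assume that $\Lambda=\Lambda(h)$ is finite, as there is otherwise nothing to prove. With $\eta_\bullet$ the mean of the $\eta_j$, define

$$
G=\Lambda^{-1/2}\sum_j(\eta_j-\eta_\bullet)\varphi_j .
$$

Then $\int G=0$. Expand $\eta$ in an $\mathcal E_h$-orthonormal basis. By (11), $G$ meets the hypothesis of Lemma 2.

Since $\varphi_j=1$ on $B_j$, we have $\|G\|_\infty=\Lambda^{-1/2}\max_j|\eta_j-\eta_\bullet|$. This has two consequences. First, $\|G\|_{C^k}\le Ch^{-k}\|G\|_\infty$. Second, by Lemma 1,

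$$
M:=\mathbb E\|G\|_\infty\ge\Lambda^{-1/2}\,\mathbb E\max_j\eta_j\ge c\{t(h)/\Lambda\}^{1/2}\ge c\Lambda^{-1/2}\sqrt N\,h^k .
$$

Let $b=\min\{1,\ c_1\sqrt Nh^k/M\}$. For a small constant $c_1$, Markov's inequality gives $\mathbb P(b\sigma N^{-1/2}G\notin\mathcal F_k)\le(1/2-\alpha)/2$. The right side in Lemma 2 then exceeds $1/2$ for large $N$. Therefore

$$
w_N\ge\frac{b\sigma}{\sqrt{2N}}\,\mathrm{median}\|G\|_\infty\ge c\min(N^{-1/2}M,\ h^k)\ge c\Lambda^{-1/2}h^k .\qquad∎
$$

### A.5 Proof of Theorem 3

**Step 1: The conditions.** Let $e_\omega(x)=\exp(2\pi i\,\omega^\top x)$. Call $\omega\ne0$ *shared* if its last $p-m$ coordinates vanish. Under $P_\tau$, a direct calculation gives $\mathcal E(u)=\sum_{\omega\ne0}\lambda_\omega|\widehat u(\omega)|^2$, where $\widehat u(\omega)$ are the Fourier coefficients of $u$. Here $\lambda_\omega=1$ if $\omega$ is not shared. If $\omega$ is shared, then with $x_\omega=4\pi^2\tau^2|\omega|^2$,

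$$
\lambda_\omega=1-e^{-x_\omega},\qquad\max(1,x_\omega^{-1})\le\lambda_\omega^{-1}\le1+x_\omega^{-1}. \tag{14}
$$

Under $P$, the form $\mathcal E$ changes by a factor of at most $B$. This gives (C1).

To bound $\Lambda$, append to $Z$ an independent uniform variable on $\mathbb T^{p-m}$. Represent the last $p-m$ coordinates of $X$ as this variable plus independent uniform noise on $[0,1]^{p-m}$. This does not change $\mathcal E$ under $P_\tau$, and Proposition 1 applies with $A=1$. Thus $\Lambda(h)\le CB^2$ under $P$.

For (C2), let $X'$ be a conditionally independent copy of $X$ given $Z$. Let $\tau S$ be the distance in $\mathbb T^m$ between their first $m$ coordinates. For $u$ in the span of $\Phi$, the Cauchy–Schwarz inequality and (14) give

$$
\frac{\{u(X)-u(X')\}^2}{\mathcal E(u)}\le B\sum_{0<\|\omega\|_\infty\le s}\frac{|e_\omega(X)-e_\omega(X')|^2}{\lambda_\omega}\le Bd\,(4+S^2).
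$$

Now $V^\top\Sigma^{-1}V$ is the supremum of $\{u(X)-\mathbb E[u(X)\mid Z]\}^2/\mathcal E(u)$ over these $u$. The conditional law of $X$ given $Z$ has density at most $B^2$ with respect to that under $P_\tau$, so $\mathbb E(S^4\mid Z)\le C$. By Jensen's inequality, the left side of (C2) is at most $Cd^2=o(N)$.

**Step 2: Reduction to the continuum free field.** Let $\Gamma$ be the mean-zero Gaussian free field on $\mathbb T^m$, whose Fourier coefficients have variances $(4\pi^2|\omega|^2)^{-1}$, $\omega\ne0$. Let $\bar\Gamma_j$ be its average over the projection of $B_j$ onto $\mathbb T^m$. Let $\beta_j$ be independent $\mathcal N\{0,(2/h)^p\}$ variables, independent of $\Gamma$.

Under $P_\tau$, we have $v(\ell)=\sum_{\omega\ne0}|\widehat\chi(\omega)|^2/\lambda_\omega$, where $\chi=\sum_j\ell_j1_{B_j}/|B_j|$. By (14) and Parseval's identity,

$$
\tfrac12\mathrm{Var}\{\ell^\top(\beta+\bar\Gamma/\tau)\}\le v(\ell)\le\mathrm{Var}\{\ell^\top(\beta+\bar\Gamma/\tau)\}. \tag{15}
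$$

Under $P$, $v(\ell)$ changes by a factor of at most $B$. Lemma 1 and the Sudakov–Fernique inequality now give

$$
t(h)^{1/2}\asymp\mathbb E\max_j\beta_j+\tau^{-1}\mathbb E\max_j\bar\Gamma_j .
$$

The first term is of order $\{h^{-p}\log(1/h)\}^{1/2}$. It remains to show that $(\mathbb E\max_j\bar\Gamma_j)^2\asymp\psi_m(h)$.

**Step 3: Upper bound on the maximum.** For $m=1$, the field $\Gamma$ is the continuous process $\mathbb B-\int\mathbb B$, and the bound is immediate.

For $m\ge2$, let $\iota_\omega$ be the Fourier coefficients of the uniform density on a cube of side $h/2$ in $\mathbb T^m$. Then $|\iota_\omega|\le1$ and $\sum_\omega|\iota_\omega|^2=(2/h)^m$. Splitting the Fourier sum at $|\omega|=1/h$ gives

$$
\mathrm{Var}\,\bar\Gamma_j\le\sum_{0<|\omega|\le1/h}\frac1{4\pi^2|\omega|^2}+Ch^{2-m}\le
\begin{cases}(2\pi)^{-1}\log(1/h)+C,&m=2,\\ Ch^{2-m},&m\ge3.\end{cases} \tag{16}
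$$

There are $h^{-m}$ distinct variables $\bar\Gamma_j$, so the Gaussian maximal inequality gives the upper bound.

**Step 4: Lower bound on the maximum.** For any nonconstant Lipschitz $u$ on $\mathbb T^m$,

$$
\mathrm{Var}(\bar\Gamma_i-\bar\Gamma_j)\ge(\bar u_i-\bar u_j)^2\Big/\int|\nabla u|^2 .
$$

- For $m=1$, take $u(x)=\cos2\pi x$ and the sites at $0$ and $1/2$. The variance is bounded below.
- For $m\ge3$, take $u$ to be the $m$-dimensional bump $\varphi_i$. All increments between distinct projected sites have variance at least $ch^{2-m}$. The same choice handles $m=2$ when $h$ is bounded below.
- For $m=2$ and small $h$, select $c/h$ sites at mutual distance at least $2\sqrt h$. Take $u(x)=\log(\sqrt h/|x-ih|)/\log(1/\sqrt h)$, clipped to $[0,1]$. Then $\int|\nabla u|^2=4\pi/\log(1/h)$, so the increments have variance at least $c\log(1/h)$.

In each case, Sudakov's minoration gives the lower bound. This proves the formula for $t(h)$.

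**Step 5: The rate.** Each of the two terms in the formula, divided by $h^{2k}$, grows geometrically as $h$ is halved. So $h_N$ is comparable to the larger of the solutions of $h^{-p}\log(1/h)=Nh^{2k}$ and $\psi_m(h)=nh^{2k}$. This gives $h_N^k\asymp\varepsilon_0+\varepsilon_1$, and Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 4

**Step 1: The upper bound.** Choose a dyadic $h$ with $h^k\ge\varepsilon_0$ and $h^k\asymp\max(\varepsilon_0,\varepsilon_1/\log n)$. Then $h\ge1/s$, the bias bound (5) is $o(\varepsilon_1)$, and $\log(1/h)\sim(2k)^{-1}\log n$.

The function $R_hu$ depends linearly on contrasts of $\bar u$, so $R_h$ can be applied to any vector of site values. By (13), (15) and Anderson's inequality, $\|R_h\gamma\|_\infty$ is stochastically smaller than $\|R_h\beta\|_\infty+\tau^{-1}\|R_h\bar\Gamma\|_\infty$. The first term is negligible, since

$$
N^{-1/2}\mathbb E\|R_h\beta\|_\infty\le C\{\log(1/h)/(Nh^p)\}^{1/2}\le C\varepsilon_0=o(\varepsilon_1).
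$$

For $m=1$, (4) and the continuity of $\Gamma$ show that $R_h\bar\Gamma\to\Gamma$ uniformly, almost surely. The distribution function of $\|\Gamma\|_\infty$ is log-concave, takes values in $(0,1)$ on $(0,\infty)$, and tends to one. It is thus continuous and strictly increasing there. By (12), $\widehat w\le\{1+o_p(1)\}\sigma q_\alpha n^{-1/2}$.

For $m=2$, differences of $\bar\Gamma$ between adjacent sites have variance at most $h^2\sum_\omega|\iota_\omega|^2=4$. By (4), (16) and union bounds over $O(h^{-2})$ variables,

$$
\|R_h\bar\Gamma\|_\infty\le\max_j|\bar\Gamma_j|+O_p\{\log^{1/2}(1/h)\}\le\{\sqrt{2/\pi}+o_p(1)\}\log(1/h).
$$

With (12), this gives $\widehat w\le\{1+o_p(1)\}\sigma(k\sqrt{2\pi})^{-1}n^{-1/2}\log n$.

In both cases, the same asymptotic bound holds for $w_N$. To see this, run the algorithm with the true nuisance functions at a level $\alpha'<\alpha$, and then let $\alpha'\uparrow\alpha$.

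**Step 2: The lower bound for $m=1$.** Let $\Gamma^h$ be $\Gamma$ convolved with the $\mathcal N(0,h^2I_m)$ density. By (14), $\mathcal E(u)\le\tau^2\int|\nabla u|^2$ for functions of the first $m$ coordinates. So the real Fourier series of $G=\Gamma^h/\tau$ meets the hypothesis of Lemma 2. The corresponding prior is $b\sigma n^{-1/2}\Gamma^h$.

Fix $b$ and $h$. Since $n\to\infty$, the prior lies in $\mathcal F_k$ with probability tending to one. With $w_*=\liminf\sqrt n\,w_N/\sigma$, Lemma 2 gives

$$
\mathbb P\{b(1+b^2)^{-1/2}\|\Gamma^h\|_\infty\le w_*\}\ge1-\alpha .
$$

Let $b\to\infty$ and $h\to0$. As $\Gamma^h\to\Gamma$ uniformly, we obtain $w_*\ge q_\alpha$.

**Step 3: The lower bound for $m=2$.** We use the same prior. With $p_t(x)=(4\pi t)^{-1}\sum_{z\in\mathbb Z^2}e^{-|x+z|^2/(4t)}$, and $|x-y|$ the distance on the torus,

$$
\mathrm{Cov}\{\Gamma^h(x),\Gamma^h(y)\}=\int_{h^2}^\infty\{p_t(x-y)-1\}\,dt=-\frac1{2\pi}\log\max(h,|x-y|)+O(1).
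$$

The Fourier series also gives $\mathbb E\{\Gamma^h(x)-\Gamma^h(y)\}^2\le C|x-y|^2/h^2$.

Acosta (2014, Theorem 1.1) considers centered Gaussian fields on $[0,1]^2$ with covariance $-\log\max(h,|x-y|)+O(1)$, and increment variance at most $C|x-y|/h$ for $|x-y|\le h$. He shows that their maximum is $2\log(1/h)-\frac34\log\log(1/h)+O_p(1)$. Applying this to $\pm\sqrt{2\pi}\,\Gamma^h$ on four squares of side $1/2$ gives

$$
\|\Gamma^h\|_\infty=\{\sqrt{2/\pi}+o_p(1)\}\log(1/h).
$$

Take $h^k=n^{-1/2}\log^2n$, and fix $b$. The field $\Gamma^h$ is a Gaussian mollification of $\Gamma^{h/2}$ at a scale comparable to $h$. Hence $\|\Gamma^h\|_{C^k}\le Ch^{-k}\|\Gamma^{h/2}\|_\infty$, and the prior has Hölder norm $O_p(1/\log n)$. Lemma 2 now yields

$$
w_N\ge\{1-o(1)\}\frac{b}{\sqrt{1+b^2}}\cdot\frac{\sigma}{\sqrt n}\cdot\sqrt{\frac2\pi}\cdot\frac{\log n}{2k}.
$$

Let $b\to\infty$. ∎

### A.7 Proof of Theorem 5

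If $m\le2$, then $\varepsilon_1$ does not depend on $k$. If also $\varepsilon_0=O(\varepsilon_1)$, then $\varepsilon(k)=O\{\varepsilon(k')\}$, and $\mathcal C_N$ is adaptive by Corollary 1 and Theorem 3.

For the converse, we use the classical argument with many disjoint bumps. Take a dyadic $h$ with $h^k\asymp\varepsilon_0$. For the $J=(2h)^{-p}$ indices $j$ with even coordinates, put $f_j=c_1h^k(\varphi_j-\int\varphi_j)$. These functions lie in $\mathcal F_k$ if $c_1$ is small. The bumps are nonnegative with disjoint supports, so for $i\ne j$,

$$
\mathcal E(\varphi_i,\varphi_j)=-\mathbb E\big[\mathbb E\{\varphi_i(X)\mid Z\}\,\mathbb E\{\varphi_j(X)\mid Z\}\big]\le0 .
$$

Also $\mathcal E(\varphi_j)\le Bh^p$, so $N\mathcal E(f_j)\le Cc_1^2\log N$. In experiment (7), the $\chi^2$-divergence of the uniform mixture over the $f_j$ from the law at $f=0$ is

$$
J^{-2}\sum_{i,j}\big[\exp\{N\mathcal E(f_i,f_j)/\sigma^2\}-1\big]\le J^{-1}N^{Cc_1^2}.
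$$

This tends to zero for small $c_1$. By Theorem 1(b), the two corresponding laws in the benchmark experiment are at total variation distance $o(1)$.

An honest band contains some $f_j$ with probability at least $1-\alpha-o(1)$ under the mixture, and hence also under $f=0$. So, under $f=0$, it contains both zero and some $f_j$ with probability at least $1-2\alpha-o(1)$. On that event, its maximal width is at least $c\varepsilon_0$.

If $m\le2$, adaptivity therefore forces $\varepsilon_0(k)=O\{\varepsilon_0(k')+\varepsilon_1\}$. Since $\varepsilon_0(k')=o\{\varepsilon_0(k)\}$, this gives $\varepsilon_0=O(\varepsilon_1)$.

If $m\ge3$, repeat the argument with $h^k\asymp\varepsilon_1$, and with bumps in the first $m$ coordinates only. Now $J=(2h)^{-m}$ and $\mathcal E(\varphi_j)\le C\tau^2h^{m-2}$, so $N\mathcal E(f_j)\le Cc_1^2\log n$. The divergence again tends to zero. Using whichever family of bumps is taller, the maximal width at $f=0$ is at least $c\,\varepsilon(k)$ with probability at least $1-2\alpha-o(1)$. Since $\varepsilon(k')=o\{\varepsilon(k)\}$, no band is adaptive. ∎
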